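# Optimal Search through Comparisons with Rank Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A user looks for a target in a database by telling us, for pairs of objects of our choosing, which one is closer to it. Karbasi, Ioannidis and Massoulié showed that $4c^6(1+H)$ comparisons suffice in expectation, where $H$ is the entropy and $c$ the doubling constant of the target distribution. We replace $c^6$ by $c^2/\log c$, and prove that this is optimal up to an absolute constant. For data in $\mathbb R^D$ we remove the doubling assumption altogether: $O(D+DH/\log D)$ comparisons suffice for *every* distribution, and both terms are necessary. One deterministic polynomial-time algorithm attains both bounds, using only the distribution and the rank relationships between objects.

## 1. Introduction

Search through comparisons lets a user retrieve an object that she can picture but cannot describe. The database shows her two objects, she says which one better resembles her target, and this is repeated until one candidate is left. A standard example is browsing photographs of faces, where people judge similarity easily but cannot put a number on it (Tschopp et al., 2011).

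The user is modelled as a *comparison oracle* (Goyal et al., 2008) whose answers follow a hidden metric. The search algorithm never sees distances. It knows the prior $\mu$ from which the target is drawn, and the order in which each object ranks the others. Its cost is the expected number of queries.

The entropy $H(\mu)$ is a lower bound on this cost, and the question is how much more the geometry forces us to pay. The RankNetSearch algorithm of Karbasi et al. (2012a) makes at most $4c^6(1+H(\mu))$ queries, where $c$ is the doubling constant of $\mu$. This leaves two problems. The known lower bound grows at most linearly in $c$ (Karbasi et al., 2011), so the correct exponent could lie anywhere from 1 to 6. Moreover, $c$ can be very large. It is exponential in $D$ for the uniform prior on a large grid in $\mathbb R^D$, and for uneven priors it is unbounded even in the plane.

We resolve both problems. First, we give an algorithm, RankChainSearch, that makes
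$$O\Big(\frac{c^2}{\log c}\,\big(1+H(\mu)\big)\Big)$$
queries in expectation in any metric space. It rests on *rank chains*: sequences in which every object ranks its predecessors in their order of appearance.

Second, we show that rank chains in Euclidean space $\mathbb R^D$ have length $O(D)$. This gives the bound
$$O\Big(D+\frac{D}{\log D}\,H(\mu)\Big)$$
for every finite subset of $\mathbb R^D$ and every prior, with no dependence on $c$.

Third, we construct instances showing that neither bound can be improved by more than a constant factor, even by randomized algorithms that know the metric.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the algorithm, Section 5 treats Euclidean data, and Section 6 gives the lower bounds. Proofs are in the appendices.

## 2. Related Work

Goyal et al. (2008), Lifshits and Zhang (2009) and Tschopp et al. (2011) studied search through comparisons without a prior, in terms of a disorder constant. Karbasi et al. (2011) introduced the prior and obtained the bound $O(c^3H(\mu)\max_x\log\frac1{\mu(x)})$. The closest work to ours is that of Karbasi et al. (2012a). We use its model, and keep its scheme of successive tournaments stored in a precomputed tree. When distances are observable, Karbasi et al. (2012b) obtain $O(c^5H(\mu))$. Our bound improves on this without using distances.

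Kazemi et al. (2018) give bounds polynomial in $c$ for oracles that may abstain. They also give bounds in terms of a *strong* doubling constant $\tilde c$, for which doubling must hold within subsets of the data. Under a similar condition, Haghiri et al. (2017) show that random comparison trees on $n$ objects have height $O(\tilde c^2\log n)$. We assume nothing about subsets. In $\mathbb R^D$, Jamieson and Nowak (2011) learn the ranking of $n$ objects from an arbitrary reference point, and observe that the worst case needs $\Omega(n)$ queries even in the plane. Our target belongs to the database, and Section 5 shows that this rules out such instances.

Several of our tools are borrowed. The device of gaining a logarithmic factor by asking a set of identifying queries in greedy order is due to Moshkov (1983) and Hegedüs (1995). Bounding the length of a sorted sequence in order to control a comparison-based learner is in the spirit of the inference dimension of Kane et al. (2017). We also use the standard analysis of greedy set cover (Lovász, 1975) and the trace bound on matrix rank (see Alon, 2009). Our hard instances are hierarchical, like that of Karbasi et al. (2011). The new ingredients are the two bounds on rank chains, the reduction to a bounded range of distances, and the building blocks of the hard instances.

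## 3. Definitions and Preliminaries

### 3.1. Search through Comparisons

Let $\mathcal N$ be a set of $n\ge2$ objects with a metric $d$, and let the target $t$ be drawn from a prior $\mu$. Objects of mass zero can be discarded, so we assume $\mu(x)>0$ for all $x$. We write $\log$ for the logarithm in base 2.

**Comparison Oracle.** A query is an ordered pair $(a,b)\in\mathcal N^2$, and its answer is
$$\mathcal O_t(a,b)=\begin{cases}+1&\text{if } d(t,a)<d(t,b),\\ -1&\text{otherwise.}\end{cases}$$

**Prior Knowledge and Cost.** An algorithm knows $\mu$ and the maps $\mathcal O_z$ for all $z\in\mathcal N$, which we call the *rank information*. It queries $\mathcal O_t$ adaptively and must always output $t$. Its *query complexity* is the expected number of queries.

**Version Space.** The version space $V$ is the set of objects consistent with all answers so far. It always contains $t$, and our pseudocode updates it implicitly after each query. The current probability of the answer $+1$ is
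$$p(a,b)=\mu\big(\{z\in V:\mathcal O_z(a,b)=+1\}\big)\big/\mu(V).$$

### 3.2. Entropy and Doubling Constant

The entropy of $\mu$ is $H(\mu)=\sum_x\mu(x)\log\frac1{\mu(x)}$. Let $B_x(r)$ and $B^\circ_x(r)$ be the closed and open balls of radius $r$ around $x$. The doubling constant $c$ is the least number such that
$$\mu(B_x(2r))\le c\,\mu(B_x(r))\qquad\text{for all } x\in\mathcal N,\ r\ge0 .$$
Taking limits from below gives the same inequality for open balls. Note that $c\ge2$: take $x$ to be the lighter member of a closest pair, and $r$ half of their distance.

The result that we improve is the following.

**Theorem 1** (Karbasi et al., 2012a). *The query complexity of* RankNetSearch *is at most $4c^6(1+H(\mu))$.*

## 4. An Optimal Adaptive Algorithm

A query with $p(a,b)\in[\frac13,\frac23]$ removes at least a third of the mass of $V$, whatever the answer. We call it *balanced*. When no pair in $V$ gives a balanced query, the candidates largely agree on how to rank one another. Rank chains turn this agreement into a short list of useful queries.

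### 4.1. Rank Chains

**Definition 1.** *A* rank chain *of length $k$ is a sequence of distinct objects $z_0,\dots,z_k$ such that*
$$d(z_l,z_0)\le d(z_l,z_1)\le\dots\le d(z_l,z_{l-1})\qquad\text{for } 1\le l\le k. \tag{1}$$
*Its* links *are the $k$ queries $(z_j,z_{j-1})$.*

Every subsequence of a rank chain is a rank chain.

We also need a substitute for distance that can be computed from ranks. For $x\in\mathcal N$ and $A\subseteq\mathcal N$, let $\Gamma_x(A)=\bigcup_{v\in A}B_v(d(v,x))$, and define
$$w(x,z)=\mu\Big(\Gamma_x\big(\Gamma_x(B_x(d(x,z)))\big)\Big).$$
This quantity depends only on $\mu$ and the rank information, and is nondecreasing in $d(x,z)$. Since $A\subseteq\Gamma_x(A)$ and $\Gamma_x(B_x(r))\subseteq B_x(2r)$,
$$0<w(x,z)\le\mu\big(B_x(4d(x,z))\big). \tag{2}$$

Write $a\preceq b$ if $p(b,a)<\frac13$. If no pair in $V$ is balanced, $\preceq$ is total and transitive on $V$ (Appendix A). Algorithm 1 then extracts a rank chain from this order.

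---

**Algorithm 1** Narrow($M$)

**Input:** threshold $M\ge0$. **Output:** an object $x$.

1. **While** $|V|>1$:
   - **If** some query in $V^2$ is balanced, submit it.
   - **Otherwise:**
     - Sort $V$ by $\preceq$, and start a chain with the first object $z_0$.
     - Scan the other objects in this order. Append $z$ if $w(z_0,z)>M$ and the result is a rank chain.
     - Submit the links one at a time, always choosing an unused link with the largest current value of $p$. Stop at the first answer $+1$, or when no link is left.
     - If no link was answered $+1$, **return** $z_0$.
2. **Return** the only object in $V$.

---

**Lemma 1.** *Let $V_0$ and $V_1$ be the version spaces before and after a call to* Narrow$(M)$.

*(a) The call ends within $n$ iterations, and its output $x$ satisfies $w(x,z)\le M$ for all $z\in V_1\setminus\{x\}$.*

*(b) Let $K\ge3$ bound the length of every rank chain in $V_0$ that has $w(z_0,z_j)>M$ for all $j\ge1$. Then the number of queries is at most*
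$$K+\frac K{\log K}\log\frac{\mu(V_0)}{\mu(V_1)}.$$

Appendix A contains the proof. To use the lemma we need chains to be short. The next lemma, proved in Appendix B, shows that they are short within any bounded range of distances.

**Lemma 2.** *Let $\rho>0$ and let $h\ge1$ be an integer. A rank chain whose pairwise distances lie in $[\rho,(3/2)^h\rho]$ has length at most $2hc^2$.*

### 4.2. Data Structure and Algorithm

To confine chains to such a range, we precede each call to Narrow by a small tournament. Fix a parameter $\gamma\ge2$, intended as an upper bound on $c$, and let
$$T=\lceil5\gamma^{3/2}\ln\gamma\rceil .$$
We say that $y$ *$m$-serves* $v$ if the objects strictly closer to $v$ than $y$ have total mass at most $m$.

---

**Algorithm 2** RankChainSearch($\gamma$)

**Input:** oracle $\mathcal O_t$, parameter $\gamma$. **Output:** target $t$.

1. Set $V\leftarrow\mathcal N$ and pick any $x\in\mathcal N$.
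2. **While** $|V|>1$, perform a *round*:
   - Let $E$ be the smallest closed ball around $x$ containing $V$. Set $E_1\leftarrow\Gamma_x(E)$, $E_2\leftarrow\Gamma_x(E_1)$, $W\leftarrow\mu(E_2)$ and $m\leftarrow W\gamma^{-3/2}$.
   - Set $Y\leftarrow\{x\}$. Repeat $T$ times: add to $Y$ an object that $m$-serves the largest mass of objects of $E_1$ not yet $m$-served by $Y$.
   - *Tournament:* scan $Y$, comparing each object with the best so far, to find a member of $Y$ closest to $t$.
   - Set $x\leftarrow$ Narrow$(W/\sqrt\gamma)$.
3. **Return** the only object in $V$.

---

A tournament takes at most $T$ queries. Afterwards, every ball around a candidate that is small relative to the diameter of $V$ also has small mass.

**Lemma 3.** *Let $\gamma\ge c$, and suppose that the version space $V$ just after a tournament has diameter $\Delta>0$. Then $\mu(B_v(\Delta/10))\le W/\sqrt\gamma$ for all $v\in V$.*

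We prove this in Appendix C. Together with (2), it implies that the chains built in the same round have all their distances within a factor 40. These chains therefore have length $O(c^2)$. Each round divides $W$ by at least $\sqrt\gamma$, and we obtain our main theorem.

**Theorem 2.** *(a) If $\gamma\ge c$, then* RankChainSearch$(\gamma)$ *has query complexity at most*
$$T+\frac{58\gamma^2}{\log\gamma}\,H(\mu).$$

*(b) From $\mu$ and the rank information alone, one can deterministically build, with a number of operations polynomial in $n$, a search tree of $2n-1$ nodes whose query complexity is*
$$O\Big(\frac{c^2}{\log c}\big(1+H(\mu)\big)\Big).$$
*With this tree, each query is selected in $O(1)$ time.*

The proof appears in Appendix D. Part (b) needs no knowledge of $c$: we build one tree for each $\gamma\in\{2,\dots,n\}$ and one for the single call Narrow$(0)$, and keep the tree of least expected depth. The time per query equals that of the precomputed version of RankNetSearch, although our preprocessing is heavier.

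## 5. Euclidean Databases

Suppose now that $\mathcal N\subset\mathbb R^D$ and that $d$ is the Euclidean distance, as in all the experiments of Karbasi et al. (2012a). Here chains are short however many scales they span.

**Lemma 4.** *Every rank chain in Euclidean space $\mathbb R^D$ has length at most $2^{14}D$.*

The proof, in Appendix E, shows that the steps $z_j-z_{j-1}$ are nearly orthogonal on average. We have not optimized the constant.

By (2) and Lemma 1(a), Narrow$(0)$ started from $V=\mathcal N$ returns the target. Applying Lemma 1(b) with $K=2^{14}D$ gives the following.

**Theorem 3.** *Let $D\ge2$, let $\mathcal N\subset\mathbb R^D$ carry the Euclidean distance, and let $\mu$ be any prior. Then* Narrow$(0)$ *finds each target $t$ with $O\big(D+\frac D{\log D}\log\frac1{\mu(t)}\big)$ queries. Its query complexity, and hence that of the tree in Theorem 2(b), is*
$$O\Big(D+\frac D{\log D}H(\mu)\Big).$$

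The algorithm is given neither $D$ nor the coordinates. It is enough that some point set in $\mathbb R^D$ has the same rank information as the database. With the uniform prior, the theorem says that any one of $n$ points in $\mathbb R^D$ can be identified with $O(D+D\log n/\log D)$ comparisons in the worst case.

## 6. Lower Bounds

Theorems 2 and 3 have the best possible dependence on their parameters. The bounds below apply to every algorithm that always outputs the target, including randomized algorithms that know $d$.

**Theorem 4.** *Let $L\ge1$ be an integer.*

*(a) For every integer $c\ge3$ there is an instance with doubling constant $c$ and $L\log c\le H(\mu)\le2L\log c$ on which the query complexity is at least*
$$\frac{(c-1)^2}{36\log c}\,H(\mu).$$

*(b) For every $D\ge2$ there is an instance in $\mathbb R^D$ with $H(\mu)=L\log D$ on which the query complexity is at least*
$$\frac D{18\log D}\,H(\mu).$$

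*(c) For every $D\ge2$ there are instances in $\mathbb R^D$ of arbitrarily small entropy on which the query complexity is at least $(D-1)/2$.*

The constructions are in Appendix F. The idea behind (a) is that $q^2$ equidistant objects of equal mass have doubling constant $q^2$. Adding one central object, $q$ times as heavy as each of them, lowers the constant to $q+1$ but does not help to tell the others apart. For (b) we nest simplices, rotating each level slightly so that comparisons between nearby objects reveal little about distant targets.

## 7. Conclusion

Rank chains determine, up to absolute constants, the worst-case number of comparisons per bit of entropy for priors of large entropy. It is $c^2/\log c$ under a doubling condition and $D/\log D$ in $\mathbb R^D$. Our results concern noiseless oracles, and finding the optimal rates under noise is a natural next step. We also do not know whether the exponent 2 is necessary for doubling priors on Euclidean data of unbounded dimension, since the instance of Theorem 4(a) is not Euclidean.

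## A. Proof of Lemma 1

Suppose that no query in $V^2$ is balanced. Since $p(a,b)+p(b,a)\le1$, one of these numbers is at most $\frac12$, and hence below $\frac13$. So $\preceq$ is total. An object strictly closer to $e$ than to $a$ is strictly closer to $e$ than to $b$, or strictly closer to $b$ than to $a$. Thus $a\preceq b\preceq e$ gives $p(e,a)\le p(e,b)+p(b,a)<\frac23$, and hence $p(e,a)<\frac13$. So $\preceq$ is transitive. The chain follows this order, and therefore every link has $p<\frac13$ at the start of the iteration.

(a) An iteration that does not return either submits a balanced query or receives $+1$ on a link. In both cases $V$ shrinks, so there are at most $n$ iterations. If the call returns in step 2, the remaining claim is vacuous.

Suppose instead that all links were answered $-1$. Let $z\ne z_0$ be a scanned object with $w(z_0,z)>M$. If $z$ was appended as $z_j$, then $\mathcal O_z(z_j,z_{j-1})=+1$. If it was rejected, it violated (1), so again $\mathcal O_z(z_j,z_{j-1})=+1$ for some $j$. In both cases $z\notin V_1$.

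(b) Consider an iteration that starts with version space $V$ and receives $+1$ on the $i$-th link submitted, where $i\le K$. For $j\le i$, let $A_j$ be the set of objects of $V$ that answer $-1$ to the first $j-1$ submitted links and $+1$ to the $j$-th. These sets are disjoint, and the greedy choice gives $\mu(A_1)\ge\dots\ge\mu(A_i)$. Also $\mu(A_i)<\mu(V)/3$.

The new version space $A_i$ thus has mass at most $\mu(V)/\max\{i,3\}$. As $s/\log s$ is increasing for $s\ge3$,
$$i\le\frac K{\log K}\log\max\{i,3\}\le\frac K{\log K}\log\frac{\mu(V)}{\mu(A_i)}.$$
A balanced query obeys the same bound in terms of its decrease in mass, because $1\le\frac3{\log3}\log\frac32$. These bounds telescope. At most one iteration receives $-1$ on all its links, and it costs at most $K$ queries. □

## B. Proof of Lemma 2

We show that a chain with pairwise distances at least $\rho$ can be turned into one with pairwise distances greater than $3\rho/2$ by deleting at most $2c^2$ objects. After $h$ such steps at most one object remains, which proves the lemma.

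Let $q=\lfloor c^2\rfloor$, and call two objects *close* if their distance is at most $3\rho/2$. If the chain has at most $q$ objects, delete them all. Otherwise let $A$ consist of its first $q$ objects, and let $A'$ consist of the later objects that are close to every member of $A$.

We claim that $|A'|<q$. If not, choose $z\in A\cup A'$ minimizing $\mu(B_z^\circ(\rho/2))$. It is close to at least $q$ other members of $A\cup A'$. The open balls of radius $\rho/2$ around $z$ and these $q$ objects are disjoint and lie in $B^\circ_z(2\rho)$. Hence
$$(q+1)\,\mu(B_z^\circ(\rho/2))\le\mu(B_z^\circ(2\rho))\le c^2\mu(B_z^\circ(\rho/2)),$$
which contradicts $q+1>c^2$.

Delete $A\cup A'$. Suppose that two remaining objects $z_j,z_l$ with $j<l$ are close. By (1), $z_l$ is close to every object preceding $z_j$, and so to all of $A$. Then $z_l\in A'$, a contradiction. □

## C. Proof of Lemma 3

We write "serves" for "$m$-serves".

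*Almost all of $E_1$ is served.* Let $v\in E_1$ not be served by $x$, and let $r$ be the least radius with $\mu(B_v(r))>m$. Then $r<d(v,x)$, so $B_v(r)\subseteq E_2$. Every member of $B_v(r)$ serves $v$. An object drawn from $\mu$ conditioned on $E_2$ therefore serves $v$ with probability more than $m/W=\gamma^{-3/2}$.

By averaging, each greedy step multiplies the unserved mass by at most $1-\gamma^{-3/2}$. Since $\mu(E_1)\le W$, the unserved part of $E_1$ finally has mass at most
$$W\gamma^{-5}<m\gamma^{-3}. \tag{3}$$

*Every candidate is nearly served.* For $z\in E$ put $\rho_z=\min_{y\in Y}d(z,y)$. We claim that
$$\mu\big(B_z^\circ(3\rho_z/4)\big)\le m. \tag{4}$$
Suppose not, and take $v\in B_z(\rho_z/8)$. As $x\in Y$, we have $\rho_z\le d(z,x)$, so $v\in E_1$. Every member of $Y$ is at distance at least $7\rho_z/8$ from $v$. The ball $B_v^\circ(7\rho_z/8)$ contains $B_z^\circ(3\rho_z/4)$, and so has mass more than $m$. Thus all of $B_z(\rho_z/8)$ is unserved. But
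$$\mu(B_z(\rho_z/8))\ge\gamma^{-3}\mu(B_z(\rho_z))>m\gamma^{-3},$$
contradicting (3).

*Small balls are light.* Let $y$ win the tournament. Each $v\in V$ gives the same answers as $t$, so $\rho_v=d(v,y)$. Let $z\in V$ be farthest from $y$ and put $\rho=\rho_z$. Then $0<\Delta\le2\rho$. Fix $v\in V$.

If $\rho_v\ge2\rho/7$, then (4) gives $\mu(B^\circ_v(3\rho/14))\le m$. Otherwise $d(v,z)<9\rho/7$, so $B_v^\circ(3\rho/14)\subseteq B_z^\circ(3\rho/2)$. By doubling and (4), this ball has mass at most $\gamma m$.

The lemma follows, since $\Delta/10\le\rho/5<3\rho/14$ and $\gamma m=W/\sqrt\gamma$. □

## D. Proof of Theorem 2

At the start of a round, $W=w(x,z)$, where $z\neq x$ is a member of $V$ farthest from $x$. By Lemma 1(a), the values of $W$ in successive rounds satisfy
$$W_1\le1,\qquad W_{j+1}\le W_j/\sqrt\gamma. \tag{5}$$
As $w$ takes at most $n^2$ values, there are at most $n^2$ rounds. The output is correct because $t\in V$ throughout. These facts hold for every $\gamma\ge2$.

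(a) Let $\gamma\ge c$, fix $t$, and put $\lambda=\log\frac1{\mu(t)}$. Call a round *full* if $|V|>1$ after its tournament. Every round except possibly the last is full, and Narrow makes no queries in a round that is not full.

If round $j$ is full, Lemma 3 with $v=t$ and (5) give $\mu(t)\le\gamma^{-j/2}$. So the number $J$ of full rounds is at most $2\lambda/\log\gamma$.

Consider the version space just after the tournament of a full round, and let $\Delta$ be its diameter. Take a rank chain in it with $w(z_0,z_l)>W/\sqrt\gamma$ for all $l\ge1$. By (2) and Lemma 3, $4d(z_0,z_l)>\Delta/10$. By (1), for all $j<l$,
$$\Delta/40<d(z_l,z_0)\le d(z_l,z_j)\le\Delta .$$
Since $(3/2)^{10}>40$, Lemma 2 bounds the length of the chain by $K=20\gamma^2$.

We now sum Lemma 1(b) over the full rounds. The mass of $V$ decreases from 1 to $\mu(t)$ during the search, so the logarithms add up to at most $\lambda$. Including the tournaments, the number of queries is at most
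$$T+J(T+K)+\frac{K}{\log K}\lambda .$$
From $\ln\gamma\le(2/e)\sqrt\gamma$ and $\gamma\ge2$ we get $T\le(10/e)\gamma^2+1\le4\gamma^2$. Also $\log K\ge2\log\gamma$. The total is thus at most
$$T+(48+10)\frac{\gamma^2}{\log\gamma}\lambda,$$
and averaging over $t$ proves (a).

(b) For each $\gamma\in\{2,\dots,n\}$, simulate RankChainSearch$(\gamma)$ on each of the $n$ targets. Do the same for Narrow$(0)$. A simulation has at most $n^2$ rounds, and each round takes polynomially many operations on $\mu$ and the rank information.

For each of these algorithms, merge its $n$ runs into a decision tree, and omit the queries whose answers are implied by earlier ones. The result is a binary tree with $n$ leaves in which every internal node has two children. It has $2n-1$ nodes and depth at most $n-1$. Keep the tree of least expected depth.

If $c\le n$, apply (a) with $\gamma=\lceil c\rceil\le3c/2$, noting that $T=O(\gamma^2/\log\gamma)$. If $c>n$, every tree has depth less than $c\le c^2/\log c$. □

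## E. Proof of Lemma 4

Let $z_0,\dots,z_k$ be a rank chain with $k\ge1$. Translate it so that $z_0=0$, and write $r_j=\|z_j\|$.

*Step 1: making the norms almost increasing.* Call an index $l\ge2$ *short* if $3r_l<\max_{i<l}r_i$. Suppose that $l$ and $l+1$ are both short, and let $i<l$ attain this maximum. Then $r_l,r_{l+1}<r_i/3$, while (1) gives
$$r_i\le\|z_{l+1}-z_i\|+r_{l+1}\le\|z_{l+1}-z_l\|+r_{l+1}\le r_l+2r_{l+1}<r_i .$$
So no two consecutive indices are short. Delete the short indices and renumber, obtaining a rank chain $z_0,\dots,z_h$ with $h\ge k/2$.

For $j\ge1$ put $R_j=\max_{i\le j}r_i$ and $v_j=z_j-z_{j-1}$. By (1) and the deletion,
$$\|v_j\|\ge r_j\ge R_j/3>0. \tag{6}$$
For $0\le j<l$ define
$$f_l(j)=\|z_l-z_j\|^2-\|z_l\|^2=r_j^2-2\langle z_l,z_j\rangle .$$
We have $f_l(0)=0$. By (1), the increments $\delta_{l,j}=f_l(j)-f_l(j-1)$ are nonnegative for $1\le j<l$. Consequently
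$$\langle z_l,z_j\rangle\le r_j^2/2\qquad(j<l). \tag{7}$$
Since $\delta_{l,j}=r_j^2-r_{j-1}^2-2\langle z_l,v_j\rangle$, we also have
$$2\langle v_l,v_j\rangle=\delta_{l-1,j}-\delta_{l,j}\qquad(1\le j\le l-2). \tag{8}$$

*Step 2: bounding the increments.* We claim that for every $l$,
$$\sum_{j=1}^{l-1}\Big(\frac{\delta_{l,j}}{R_lR_j}\Big)^2\le64. \tag{9}$$
Partition $\{1,\dots,l-1\}$ into the sets
$$I_s=\{j:2^{-s-1}R_l<R_j\le2^{-s}R_l\},\qquad s=0,1,\dots$$
Below, $s$ ranges over the nonempty sets. Let $j(s)=\max I_s$ and $u_s=2^sz_{j(s)}/R_l$, so that $\|u_s\|\le1$. If $s>s'$ then $j(s)<j(s')$, and (7) gives $\langle u_s,u_{s'}\rangle\le2^{s'-s-1}$. Hence, for all numbers $\alpha_s\ge0$,
$$\Big\|\sum_s\alpha_su_s\Big\|^2\le\sum_s\alpha_s^2+\sum_{s\ne s'}2^{-|s-s'|-1}\,\frac{\alpha_s^2+\alpha_{s'}^2}2\le2\sum_s\alpha_s^2 .$$
Choose $\alpha_s=\max\{0,-\langle z_l/R_l,u_s\rangle\}$. By the Cauchy–Schwarz inequality,
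$$\sum_s\alpha_s^2=-\Big\langle \frac{z_l}{R_l},\sum_s\alpha_su_s\Big\rangle\le\Big(2\sum_s\alpha_s^2\Big)^{1/2},$$
so $\sum_s\alpha_s^2\le2$. As the increments are nonnegative,
$$\sum_{j\in I_s}\frac{\delta_{l,j}}{R_lR_j}\le\frac{2^{s+1}f_l(j(s))}{R_l^2}\le2^{1-s}+4\alpha_s .$$
The left side of (9) is therefore at most
$$\sum_s(2^{1-s}+4\alpha_s)^2\le\big(4/\sqrt3+4\sqrt2\big)^2<64 .$$

*Step 3: the rank bound.* Let $G$ be the $h\times h$ Gram matrix of the unit vectors $v_j/\|v_j\|$. By (6) and (8), for $j\le l-2$,
$$G_{lj}^2\le\frac{81}4\cdot\frac{\delta_{l-1,j}^2+\delta_{l,j}^2}{R_l^2R_j^2}.$$
Using (9), $R_{l-1}\le R_l$ and $G_{l,l-1}^2\le1$, we get $\sum_{j<l}G_{lj}^2\le1+\frac{81}4\cdot128=2593$. Thus $\operatorname{tr}(G^2)\le5187h$. Since $G$ has at most $D$ nonzero eigenvalues,
$$h^2=(\operatorname{tr}G)^2\le D\operatorname{tr}(G^2)\le5187\,Dh .$$
Hence $k\le2h\le2^{14}D$. □

## F. Proof of Theorem 4

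Parts (a) and (b) share a counting argument. Let $N\ge2$, and let $\Sigma$ be a finite alphabet containing $[N]=\{1,\dots,N\}$. The objects are the words in $\Sigma^L$. Under $\mu$ the letters are independent and identically distributed. The members of $[N]$ are equally likely and have total probability at least $\frac12$.

For a query $(a,b)$ with $a\ne b$, let $l$ be the first position at which $a$ and $b$ differ. The *level* of the query for a target $t$ is the first position $k<l$ with $t_k\ne a_k$, or $k=l$ if there is none.

**Lemma 5.** *Suppose that the answer to each such query depends on $t$ only through the level $k$ and the letter $t_k$. Suppose also that, for each $k$, the answer is the same for all $t_k\in[N]\setminus\{a_k,a_l,b_l\}$. Then the query complexity is at least $LN/18$.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Queries with $a=b$ carry no information and can be ignored. Fix a position $i$ and all letters of the target outside it. Let $t^u$ be the word that has letter $u\in[N]$ at position $i$.

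Call a query *deep* if both $a$ and $b$ agree with the fixed letters before position $i$. A query that is not deep has the same level, less than $i$, for all $t^u$, so they all answer it alike. A deep query *names* the letters $a_i,a_l,b_l$. For the letters $u$ that it does not name, its level is $i$ and the words $t^u$ give a common answer.

Run the algorithm, always giving it the common answer of the words whose letters have not been named. It cannot stop while two such words remain. Thus, whenever $N-3j\ge1$, the run contains $j$ deep queries, and at least $N-3j$ letters are named by none of them. Each corresponding target receives at least $j$ queries of level $i$. Averaged over $u\in[N]$, the number of queries of level $i$ is at least
$$\frac1N\sum_{j\ge1}\max\{N-3j,0\}\ge\frac{N-6}6 .$$
(For $N>6$, comparison with an integral bounds the sum below by $(N-3)^2/6$.)

Since $\Pr(t_i\in[N])\ge\frac12$ and each query has one level, the query complexity $Q$ satisfies $12Q\ge L(N-6)$. No letter has probability above $\frac12$, so the entropy bound for binary decision trees gives $Q\ge H(\mu)\ge L$. Adding, $18Q\ge LN$. □

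**Part (a).** Let $q=c-1$, $N=q^2$ and $\Sigma=[N]\cup\{0\}$. Give weight 1 to each letter of $[N]$ and weight $q$ to the letter 0, and normalize. Let $d_0$ be the metric on $\Sigma$ in which distinct letters of $[N]$ are at distance 2 from each other and at distance 1 from 0. For words first differing at position $l$, set
$$d(a,b)=4^{-l}d_0(a_l,b_l).$$

To check the triangle inequality for three distinct words, consider the first position $l$ at which they do not all agree. If their three letters are distinct, it follows from that for $d_0$. Otherwise two of the words are within $2\cdot4^{-l-1}$ of each other, and at equal distance, at least $4^{-l}$, from the third.

As the radius grows, a ball in $\Sigma$ around a letter of $[N]$ has weights $1$, $q+1$, $q^2+q$. A ball around 0 has weights $q$, $q^2+q$. Hence, each time the radius of a ball in $\Sigma^L$ reaches a new distance value, its mass is multiplied by at most $q+1$, and this factor occurs. All positive distances are powers of two, so an interval $(r,2r]$ contains at most one of them. The doubling constant is therefore $q+1=c$.

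A query of level $k<l$ is a tie and is answered $-1$. At level $l$, the answer is $+1$ if $t_l=a_l$ and $-1$ if $t_l=b_l$. Otherwise it compares $d_0(t_l,a_l)$ with $d_0(t_l,b_l)$, which gives the same result for all $t_l\in[N]\setminus\{a_l,b_l\}$. Lemma 5 yields the lower bound $L(c-1)^2/18$.

There are at most $c^2$ letters, each of probability at most $1/c$. So $L\log c\le H(\mu)\le2L\log c$, and (a) follows.

**Part (b).** Let $N=D$ and $\Sigma=[D]$, with the uniform prior. Let $e_1,\dots,e_D$ be the standard basis and $\mathbf 1$ the all-ones vector. Put
$$P_s=s\,e_s,\qquad S_s=e_s\mathbf 1^\top-\mathbf 1e_s^\top,\qquad U_{k,s}=\exp(\theta^kS_s).$$
Each $S_s$ is skew-symmetric, so each $U_{k,s}$ is orthogonal. Place the word $a$ at
$$z_a=\sum_{i=1}^L\eta^i\,U_{1,a_1}\cdots U_{i-1,a_{i-1}}P_{a_i}.$$
With $D$ and $L$ fixed, we first choose $\theta>0$ small, and then $\eta>0$ small in terms of $\theta$. If $a$ and $b$ agree before position $l$, then
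$$z_a-z_b=\eta^l\big(U_{1,a_1}\cdots U_{l-1,a_{l-1}}(P_{a_l}-P_{b_l})+O(\eta)\big). \tag{10}$$
In particular, distinct words give distinct points.

Consider a query $(a,b)$ of level $k$ for the target $t$. Write $s=a_l$, $s'=b_l$ and $u=t_k$.

Suppose first that $k=l$. By (10), the two distances being compared are $\eta^l(\|P_u-P_s\|+O(\eta))$ and $\eta^l(\|P_u-P_{s'}\|+O(\eta))$. If $u\in\{s,s'\}$, exactly one leading term vanishes. Otherwise the leading terms are $\sqrt{u^2+s^2}$ and $\sqrt{u^2+s'^2}$, and the answer is $+1$ exactly when $s<s'$.

Suppose next that $k<l$, and write $v=a_k\ne u$. By (10),
$$\|z_t-z_b\|^2-\|z_t-z_a\|^2=\langle2z_t-z_a-z_b,\,z_a-z_b\rangle=2\eta^{k+l}\big(g+O(\eta)\big),$$
where
$$g=\langle P_u-P_v,\,U(P_s-P_{s'})\rangle,\qquad U=U_{k,a_k}\cdots U_{l-1,a_{l-1}}=I+\theta^kS_v+O(\theta^{k+1}).$$
There are three cases.

- If $u=s$ or $v=s'$, then $\langle P_u-P_v,P_s-P_{s'}\rangle>0$, so $g>0$ for small $\theta$.
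- If $u=s'$ or $v=s$, then likewise $g<0$.
- Otherwise $\{u,v\}$ and $\{s,s'\}$ are disjoint. Then $\langle P_u-P_v,P_s-P_{s'}\rangle=0$ and $S_v(P_s-P_{s'})=(s-s')e_v$. Thus $g=\theta^kv(s'-s)+O(\theta^{k+1})$, which has the sign of $s'-s$.

There are finitely many triples $(a,b,t)$. So one choice of $\theta$ gives all these signs, and one subsequent choice of $\eta$ makes the leading terms decide every answer. The answer to each query is then determined by $k$ and $u$, and is the same for all $u\notin\{a_k,s,s'\}$. Lemma 5 gives the lower bound $LD/18$, and $H(\mu)=L\log D$.

**Part (c).** Take $\mathcal N=\{P_1,\dots,P_D\}$. For $s<s'$, every object other than $P_{s'}$ is strictly closer to $P_s$ than to $P_{s'}$. So each query distinguishes at most one object from $P_1$, and identifying $P_1$ requires $D-1$ queries. Any prior of full support with $\mu(P_1)\ge\frac12$ therefore has query complexity at least $(D-1)/2$. Its entropy tends to 0 as $\mu(P_1)\to1$. □
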